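# Posterior Flip-Flop Sampling Is Within Polylogarithmic Factors of Any Active Learner That Works at All Pool Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho et al. (2024) proposed querying the samples whose predicted label is most easily flipped by perturbing the model, as measured by the least disagree metric (LDM). They asked for a label complexity guarantee and suggested posterior sampling as the perturbation. This paper analyzes the rule that queries samples in proportion to their posterior flip probability. The target labeling is drawn from an arbitrary known prior over $C$ classes, queries are answered exactly, and posterior sampling is exact.

Suppose that some sequential learner labels random pools of every size with $m$ queries and expected error $\varepsilon$, and let $\ell=\lceil\log_2(C/\varepsilon)\rceil$. We prove that flip-flop sampling with batch size $q$ reaches expected error $O(\ell\varepsilon)$ using $O(m\ell^5+q\ell^2)$ labels. The overhead does not depend on the dimension of the model, the entropy of the prior, or the size of the pool. For $q=1$ the rule is query by committee. We also prove a single-batch guarantee for a seeded version of the rule. Finally, rules that select by LDM values alone need quadratically more labels in the worst case.

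## 1 Introduction

Uncertainty sampling rests on the belief that a sample is informative when a plausible change to the model would change its prediction. Cho et al. (2024) built the batch algorithm LDM-S on this belief. It ranks samples by the LDM, a proxy for the probability of such a flip, and diversifies the batch by a variant of $k$-means++ seeding. Their theorem concerns the estimation of the LDM. The number of labels needed was left open.

The underlying question is whether querying easily flipped samples is close to the best one can do for a general model. Existing competitive guarantees answer this only up to a factor such as $\log|\mathcal H|$, where $\mathcal H$ is the hypothesis class, or the logarithm of an inverse prior mass (Dasgupta, 2004; Golovin & Krause, 2011; Price & Zhou, 2023). Since $\log_2|\mathcal H|$ is at least the VC dimension, these guarantees say little about large models. Appendix A reviews this work.

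We remove this factor for competitors that must succeed on random pools of every size, at the price of a logarithmic factor in the error. The competitor may know the prior, choose each query after seeing all earlier answers, use unlimited computation, and use a different strategy for each pool size. Throughout, queries return the target's label exactly. The contributions are as follows.

- **A dimension-free competitive guarantee.** For every prior, posterior flip-flop sampling matches every such competitor up to polylogarithmic factors in labels and a logarithmic factor in error. It needs only $O(\log^2(C/\varepsilon))$ batches (Theorem 1). For an explicitly listed class, a polynomial-time choice of prior makes the guarantee hold for every target (Corollary 2).
- **A guarantee for seeding.** A single seeded batch competes with optimal batch selection, where the optimum is evaluated on the hardest region of the pool (Theorem 2).
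- **The worst-case cost of the LDM.** For classes of star number $\mathfrak s$, selection by LDM values alone needs $\mathfrak s^2$ labels in the worst case, while flip-flop sampling needs at most $\mathfrak s$, both up to logarithms (Theorem 3 and Corollary 3).

## 2 Flip-Flop Probability

This section defines the score and the benchmark against which it is measured.

### 2.1 Definition of Flip-Flop Probability

Let $\mathcal X$ be a pool of $N$ samples with uniform distribution $\mathcal D$. For $R\subseteq\mathcal X$, write $\int_R f=\frac1N\sum_{x\in R}f(x)$, omitting $R$ when $R=\mathcal X$. A hypothesis is a map $\mathcal X\to\{1,\dots,C\}$, where $C\ge2$. The disagree metric is $\rho(h,g)=\mathcal D\{x:h(x)\ne g(x)\}$. The target $h$ is drawn from a prior $\mu$, which may be any distribution over hypotheses. Querying $x$ reveals $h(x)$.

**Definition 1.** If $p$ is the posterior law of $h(x)$, the **flip-flop probability** of $x$ is
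$$v(p)=1-\sum_c p_c^2 .$$

This is the probability that the prediction at $x$ changes when one posterior draw is replaced by an independent one. Its average over the pool is the expected error of a posterior draw.

For a class $\mathcal H$ and $g\in\mathcal H$, the LDM is $L(g,x)=\min\{\rho(h',g):h'\in\mathcal H,\ h'(x)\ne g(x)\}$, with $\min\emptyset=\infty$. When it is finite,
$$\frac1{L(g,x)}=\max_{\nu}\frac{\mathbb P_{h'\sim\nu}[h'(x)\ne g(x)]}{\mathbb E_{h'\sim\nu}\,\rho(h',g)},$$
where $\nu$ ranges over laws on $\mathcal H\setminus\{g\}$. Indeed, $L(g,x)\,\mathbb I[h'(x)\ne g(x)]\le\rho(h',g)$, with equality at a minimizer. The LDM thus scores each sample by the perturbation most favorable to that sample. Definition 1 uses one perturbation law for all samples.

### 2.2 The Benchmark

A *learner with budget $m$* receives a list of $n$ samples, queries at most $m$ of its entries adaptively, and predicts a label for every entry. It may be randomized. Its error is the fraction of entries it mislabels.

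**Definition 2.** Let $\mathrm{opt}_n(m)$ be the least expected error of a learner with budget $m$, when $h\sim\mu$ and the list consists of $n$ independent draws from $\mathcal D$. Let
$$\mathrm{opt}(m)=\sup_n\mathrm{opt}_n(m).$$

**Remark 1.** Our guarantee would be false if the competitor had to succeed only on the full pool. Take $k$ large blocks, exactly one of which, chosen uniformly, is positive. Add $\log_2k$ samples whose labels spell its index. These samples identify the target. As the blocks grow, however, their share of the flip-flop probability vanishes, and proportional sampling needs $\Omega(k)$ queries to find the positive block. The supremum over $n$ removes such shortcuts, since they are absent from smaller pools.

## 3 Flip-Flop-Based Active Learning

### 3.1 Flip-Flop Seeding

The following algorithm builds each batch one sample at a time. To avoid redundancy, it considers only perturbations that leave the predictions on the selected samples unchanged.

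> **Algorithm 1: Flip-flop seeding (FF-S)**
>
> **Input:** prior $\mu$, batch size $q$, number of rounds $T$.
>
> In each round, set $Q=\emptyset$ and perform steps 1–3 a total of $q$ times.
>
> 1. Draw $h_1$ from the posterior given the labeled data.
> 2. Draw $h_2$ from the same posterior conditioned on $h_2|_Q=h_1|_Q$.
> 3. Draw $x\sim\mathcal D$. If $h_1(x)\ne h_2(x)$, append $x$ to $Q$. Otherwise return to step 1.
>
> End the round by querying all of $Q$. After $T$ rounds, output a posterior draw $g$.

If acceptance in step 3 has probability zero, the algorithm appends a draw from $\mathcal D$. We write **FF-I** for the variant that omits the conditioning in step 2. Its batches consist of independent draws proportional to the flip-flop probability. For $q=1$, both variants are query by committee (Seung et al., 1992; Freund et al., 1997).

### 3.2 Competing with Sequential Learners

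From here on, $0<\varepsilon\le1/2$ and $\ell=\lceil\log_2(C/\varepsilon)\rceil$. The main result is proved in Appendix B.

**Theorem 1.** *Fix any pool, any prior, and integers $m,q\ge1$. After $T\ge512\,\ell^2\lceil2048\,\ell^3m/q\rceil$ rounds, both FF-S and FF-I satisfy*
$$\mathbb E\,\rho(g,h)\ \le\ 32\sum_{k=2}^{\ell+1}\mathrm{opt}_{2^km}(m)+52\,\varepsilon\ \le\ 32\,\ell\,\mathrm{opt}(m)+52\,\varepsilon .$$
*In particular, if $\mathrm{opt}(m)\le\varepsilon$, then $O(m\ell^5+q\ell^2)$ labels give expected error at most $58\ell\varepsilon$.*

The selection rule uses neither $m$ nor $\varepsilon$. With $q=2048\ell^3m$, only $512\ell^2$ rounds are needed, however adaptive the competitor is. We have not optimized constants or exponents.

The proof has two steps. First, a competitor that labels a large pool with few queries must leave most samples unqueried. The labels of a random pool therefore substantially change the posterior at many uncertain samples. Second, flip-flop sampling causes a comparable change without seeing that pool. The change need not reduce the error immediately, since it may only concentrate the error on fewer samples. In either case it reduces the average entropy of a *single* label. This potential is within a logarithmic factor of the error, so the entropy of the whole model never enters.

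The first corollary places the algorithm and the competitor in the usual statistical setting.

**Corollary 1.** *Let $P$ be any distribution on an instance space, and let the target classifier be drawn from a known prior, independently of the data. Suppose that for each $n\le N$, some learner with budget $m$ has expected error at most $\varepsilon$ on $n$ independent draws from $P$. Then, on a pool of $N$ independent draws from $P$, FF-S and FF-I reach expected error $58\ell\varepsilon$ with $O(m\ell^5+q\ell^2)$ labels.*

The second removes the assumption that the target is random.

**Corollary 2.** *Let $\mathcal H$ be an explicitly listed class on $\mathcal X$. Suppose that for each $n$, some learner with budget $m$ has expected error at most $\varepsilon$ on $n$ draws from $\mathcal D$, for every target in $\mathcal H$. Then one can generate a random prior, without queries and in time polynomial in $|\mathcal H|,N,C,m,q,1/\varepsilon$, with the following property. For every fixed $h\in\mathcal H$, FF-S with this prior has expected error at most $117\ell\varepsilon$ after $O(m\ell^5+q\ell^2)$ labels.*

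A *star* in $\mathcal H$ consists of samples $z_1,\dots,z_k$ and hypotheses $h_0,\dots,h_k\in\mathcal H$ such that, among these samples, $h_i$ differs from $h_0$ exactly at $z_i$. The *star number* $\mathfrak s$ is the largest such $k$, and we assume $\mathfrak s\ge1$. In binary classification it governs the minimax label complexity (Hanneke & Yang, 2015).

**Corollary 3.** *For every prior supported on a class of star number $\mathfrak s$, FF-S and FF-I reach expected error $58\ell\varepsilon$ with $O(\mathfrak s\ell^6+q\ell^2)$ labels.*

### 3.3 Competing Within a Single Batch

Theorem 1 holds with or without seeding. Seeding matters when there is only one round. For $B\subseteq R\subseteq\mathcal X$, let $\mathrm{err}_R(B)$ be the minimum of $\mathbb E\int_R\mathbb I[f(x)\ne h(x)]$ over predictors $f$ computed from $h|_B$. Define the *hereditary optimum*
$$\mathrm{her}(m)=\max_{R\subseteq\mathcal X}\ \min_{B\subseteq R,\ |B|\le m}\mathrm{err}_R(B).$$
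Errors on $R$ are not rescaled by its mass, and the best batch may be chosen separately for each $R$.

**Theorem 2.** *For every pool, every prior and every $m\ge1$, one round of FF-S with $q\ge256\,\ell^3m$ satisfies*
$$\mathbb E\,\rho(g,h)\le4\ell\,\mathrm{her}(m)+3\varepsilon .$$

The proof is in Appendix C.

## 4 Necessity of Diversity and of the Posterior

Call a selection rule *LDM-only* if each selection has the following form. Using its history in any way, the rule names some $g\in\mathcal H$ and a value $\lambda$. It then receives a uniformly random unselected sample with $L(g,x)=\lambda$. The final predictor is unrestricted. This covers smallest-LDM selection with random tie-breaking, and sampling with any weights that are functions of the LDM.

**Theorem 3.**

*(a) For every class of star number $\mathfrak s$ on a pool of size $N\ge2$, some LDM-only rule reaches expected error $\varepsilon$ on every target in the class with $O(\mathfrak s^2\log N\,\log(NC)\log(1/\varepsilon))$ labels.*

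*(b) For infinitely many $\mathfrak s$, there is a binary class of star number $\mathfrak s$ on at most $\mathfrak s^3$ samples for which the following hold under the uniform prior.*

- *Every LDM-only rule with at most $\mathfrak s^2/32$ labels has expected error at least $1/(2\mathfrak s+16)$.*
- *The same holds for a single batch of FF-I of at most that size.*
- *A single batch of FF-S of size $\mathfrak s$ has error zero.*

Part (a) is essentially the construction of Ailon et al. (2014), and is included to show that the exponent in (b) is tight. Both parts are proved in Appendix D.

The LDM is constant in the example of part (b). The lower bound therefore also applies to LDM-S when it uses the exact LDM of this class, random tie-breaking, and features with equal pairwise cosine distances. We do not claim it for linear last layers or for the Gaussian estimator of the LDM.

**Remark 2.** Sampling in proportion to the score cannot be replaced by maximizing it. Give an $\varepsilon$ fraction of the pool independent fair labels, and let the rest share one label that is positive with probability $1/3$. Then $\mathrm{opt}(1)\le\varepsilon/2$. Yet the rule that always takes the largest flip-flop probability queries all $\varepsilon N$ independent labels first.

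## 5 Conclusion

For every prior, querying in proportion to the posterior flip-flop probability is within polylogarithmic factors of any learner that works at all pool sizes. With polylogarithmically many rounds, independent draws suffice. Within a single round, seeding can save a polynomial factor. Replacing the flip-flop probability by the LDM can square the number of labels.

These upper bounds concern posterior perturbations, and are not guarantees for LDM-S as published. Two questions remain. One is how accurately the posterior must be sampled. The other is whether a similar result holds for excess risk under label noise. Noise can be included in the prior, but Theorem 1 then gives only a multiplicative approximation of the total error.

# Appendix

## A Related Work

*Query by committee* is due to Seung et al. (1992). Freund et al. (1997) proved exponential convergence assuming finite VC dimension and a uniform lower bound on the information gain of a query. Theorem 1 needs neither assumption. FF-I resembles the stochastic batch rules studied empirically by Kirsch et al. (2023). The seeding in FF-S follows the pattern of $k$-means++ (Arthur & Vassilvitskii, 2007) and adaptive sampling (Deshpande & Vempala, 2006).

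*Competitive analyses* include Dasgupta's (2004) ratio $O(\log(1/\mu_{\min}))$ for greedy splitting, where $\mu_{\min}$ is the least prior mass. Golovin & Krause (2011) generalized this approach, and Chen & Krause (2013) and Esfandiari et al. (2021) studied batch versions. Tosh & Dasgupta (2017) bound the label complexity through the splitting index, with a factor $\log(1/\mu(h))$. Price & Zhou (2023) obtain ratio $O(\log|\mathcal H|)$ under adversarial noise, with constant slack in the noise and accuracy, and show that beating this ratio is NP-hard in general. These works compare with the optimum for one fixed pool, or with unrestricted access to the domain. That optimum can be smaller than ours (Remark 1), so Corollary 2 does not conflict with the hardness result.

*Random-pool benchmarks* appear in Hanneke (2007) and Wiener et al. (2015), the closest antecedents of Definition 2. The latter characterize, up to logarithms, the cost of the disagreement-based algorithm of Cohn et al. (1994) by the number of labels needed to determine a random pool *with certainty*. Our competitor may exploit a prior and make errors, which can be far cheaper. For example, when every labeling has positive prior mass, certainty requires querying the whole pool.

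*The proofs* borrow several ideas. Leave-one-out arguments are standard in the compression analysis of active learning (Wiener et al., 2015; Hanneke, 2016). Average marginal entropy is the potential used in correlation rounding (Montanari, 2008; Raghavendra & Tan, 2012). The combination of the chain rule with Cauchy–Schwarz follows Russo & Van Roy (2016), with a small-probability refinement in the spirit of Bubeck & Sellke (2020). The hereditary benchmark of Theorem 2 is modeled on hereditary discrepancy (Bansal, 2010).

## B Proof of Theorem 1: Flip-Flop Sampling Is Competitive

**Notation.** For a probability vector $p$, let $u(p)=1-\max_cp_c$ and let $\mathrm{Ent}(p)$ be its entropy in nats. Write $\mathrm{TV}$ for total variation distance. Let $J=\lceil\log_2(1/\varepsilon)\rceil$, so that $J\le\ell-1$.

Let $x_1,x_2,\dots$ be the selected samples in order. We use two filtrations:

- $\mathcal F_t$ is generated by $x_1,\dots,x_t$ and all their labels.
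- $\mathcal G_t$ is generated by $x_1,\dots,x_t$ and the labels of the first $q\lfloor t/q\rfloor$ of them. This is what the algorithm knows.

Let $p_t(x)$ be the law of $h(x)$ given $\mathcal F_t$. For $S\subseteq\mathcal X$, let $p_t^S(x)$ be its law given $\mathcal F_t$ and $h|_S$. Put
$$v_t(x)=v(p_t(x)),\qquad V_t=\int v_t,\qquad \Psi_t=\int\mathrm{Ent}(p_t(x)).$$
By concavity, $v_t(x)$, $V_t$ and $\Psi_t$ are supermartingales for $(\mathcal F_t)$. The expected error of the output is $\mathbb EV_{qT}$.

Given $\mathcal G_t$, the sample $x_{t+1}$ is independent of $h$. When $W_t=\int w_t$ is positive, it has density $w_t/W_t$ with respect to $\mathcal D$, where
$$w_t=\mathbb E[v_t\mid\mathcal G_t]\ \text{ for FF-S},\qquad w_t=v_{q\lfloor t/q\rfloor}\ \text{ for FF-I}.$$
Selections within an unfinished batch carry no information about $h$. Concavity therefore gives, for both variants,
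$$\mathbb E[v_t(x)\mid\mathcal G_t]\le w_t(x),\qquad \mathbb E[W_{t+1}\mid\mathcal G_t]\le W_t. \tag{1}$$
The argument below uses Lemmas 1 and 2, which are proved in Section B.1.

Divide time into epochs of $K=q\lceil2048\ell^3m/q\rceil$ selections. Fix an epoch starting at time $s$. Since $s$ is a batch boundary, $\mathcal G_s=\mathcal F_s$ and $W_s=V_s$. In Steps 1–3, all probabilities and expectations are conditional on $\mathcal F_s$. Abbreviate
$$u(x)=u(p_s(x)),\quad V=V_s,\quad \Psi=\Psi_s,\quad \Delta=\Psi_s-\mathbb E\Psi_{s+K}.$$

**Step 1: The competitor yields a predictor that rarely abstains.** Fix $n$ and a learner attaining $\mathrm{opt}_n(m)$. Let $\omega$ consist of a uniform position $i\in\{1,\dots,n\}$, independent draws from $\mathcal D$ for the other $n-1$ positions, and the learner's random bits. Take $\omega$ independent of $h$ and of the run of our algorithm. Let $S=S(\omega)$ be the set of samples in the other positions.

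For $x\in\mathcal X$, place $x$ in position $i$ and run the learner. If it queries position $i$, stop and set $f(x)=\bot$. Otherwise let $f(x)$ be its prediction for position $i$. For fixed $\omega$, the function $f$ is determined by $h|_S$. Define
$$a_n(x)=\mathbb P[f(x)=\bot],\qquad b_n(x)=\mathbb P\big[f(x)\notin\{\bot,h(x)\}\big].$$
When $x\sim\mathcal D$, the completed list is i.i.d. and independent of $i$. At most $m$ positions are queried for any target, so
$$\int a_n\le m/n. \tag{2}$$
Likewise, the average of $\int b_n$ over $\mathcal F_s$ is at most $\mathrm{opt}_n(m)$.

On the event $f(x)\ne\bot$, Lemma 1(a) gives
$$u(x)\le u(p_s^S(x))+\mathrm{TV}(p_s^S(x),p_s(x)),\qquad u(p_s^S(x))\le\mathbb P\big[h(x)\ne f(x)\,\big|\,\omega,h|_S\big].$$
Taking expectations on this event,
$$(1-a_n(x))\,u(x)\le b_n(x)+\mathbb E\,\mathrm{TV}(p_s^S(x),p_s(x)). \tag{3}$$

**Step 2: Match a pool size to each level of uncertainty.** For $0\le j<J$, let
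$$R_j=\{x:2^{-j-1}<u(x)\le2^{-j}\}.$$
Call $j$ *heavy* if $\mathcal D(R_j)\ge\varepsilon$. The levels that are not heavy contribute at most $2\varepsilon$ to $\int u$. The samples with $u\le2^{-J}$ contribute at most $\varepsilon$.

For heavy $j$, let $n_j=2^km$, where $k$ is the least integer with $2^k\mathcal D(R_j)\ge4$. Then $2\le k\le\ell+1$ and $n_j\mathcal D(R_j)\le8m$. By (2),
$$\int_{R_j}a_{n_j}u\le\frac{2^{-j}m}{n_j}\le\frac{2^{-j}\mathcal D(R_j)}4\le\frac12\int_{R_j}u .$$
Let $S_j$ be the random set of Step 1 for $n=n_j$. Integrating (3) over $R_j$ gives
$$\frac12\int_{R_j}u\le\int_{R_j}b_{n_j}+\mathbb E\int_{R_j}\mathrm{TV}(p_s^{S_j},p_s). \tag{4}$$

**Step 3: Our own queries move the posterior comparably.** Let $s\le t<s+K$. The vector $p_s^{S_j}(x)$ is the conditional expectation of $p_t^{S_j}(x)$ given $\omega$ and $h|_{S_j}$. Jensen's inequality and the triangle inequality give, at each $x$,
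$$\mathbb E\,\mathrm{TV}(p_s^{S_j},p_s)\le\mathbb E\,\mathrm{TV}(p_t^{S_j},p_s)\le\mathbb E\,\mathrm{TV}(p_t^{S_j},p_t)+\mathbb E\,\mathrm{TV}(p_t,p_s). \tag{5}$$

For the first term on the right, apply Lemma 2 for each fixed $\omega$ and average using Jensen's inequality. Since $\mathbb E\sum_{x\in S_j}\mathrm{Ent}(p_s(x))\le n_j\Psi$,
$$\frac1K\sum_{t=s}^{s+K-1}\mathbb E\int_{R_j}\mathrm{TV}(p_t^{S_j},p_t)\le2\sqrt{\frac{\mathcal D(R_j)\,V\,n_j\Psi}K}\le2\sqrt{\frac{8mV\Psi}K}. \tag{6}$$
For the second term, Lemma 1(c) and Cauchy–Schwarz give
$$\mathbb E\int\mathrm{TV}(p_t,p_s)\le2\sqrt{V(\Psi-\mathbb E\Psi_t)}\le2\sqrt{V\Delta}. \tag{7}$$

Put $b=\sum_{k=2}^{\ell+1}\int b_{2^km}$. The levels are disjoint, so $\sum_{j\text{ heavy}}\int_{R_j}b_{n_j}\le b$. Sum (4) over the at most $\ell$ heavy levels, and insert (5)–(7) averaged over $t$. Since $V\le2\int u$, we obtain
$$V\le6\varepsilon+4b+8\sqrt{V\cdot8\ell^2m\Psi/K}+8\sqrt{V\Delta}.$$
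Apply $8\sqrt{VA}\le V/4+64A$ to both roots:
$$V\le6\varepsilon+4b+\frac V2+\frac{512\ell^2m\Psi}K+64\Delta .$$
By Lemma 1(b), $\Psi\le\ell V+\varepsilon$. By the choice of $K$, the fourth term is then at most $\Psi/(4\ell)\le V/4+\varepsilon/4$. Hence
$$V\le25\varepsilon+16b+256\Delta. \tag{8}$$

**Step 4: Sum over epochs.** Now take unconditional expectations. Let $\bar V_i=\mathbb EV_{iK}$, $\bar\Psi_i=\mathbb E\Psi_{iK}$, and
$$\alpha=25\varepsilon+16\sum_{k=2}^{\ell+1}\mathrm{opt}_{2^km}(m).$$
By (8), $\bar V_i\le\alpha+256(\bar\Psi_i-\bar\Psi_{i+1})$. Sum this over $512\ell$ consecutive epochs. Since $\bar V_i$ is nonincreasing and $0\le\bar\Psi_i\le\ell\bar V_i+\varepsilon$,
$$\bar V_{i+512\ell}\le\alpha+\frac{\ell\bar V_i+\varepsilon}{2\ell}\le\alpha+\frac\varepsilon2+\frac{\bar V_i}2 .$$
Iterating $\ell$ times from $\bar V_0\le1$ gives
$$\bar V_{512\ell^2}\le2\alpha+\varepsilon+2^{-\ell}\le2\alpha+2\varepsilon .$$
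Further rounds cannot increase $\mathbb EV_t$, so the stated bound follows. The last claim of the theorem uses $\ell\ge2$. ∎

### B.1 Supporting Lemmas and Proofs

**Lemma 1.** *For probability vectors $p,p'$ on $C$ labels:*

*(a) $u(p)\le v(p)\le2u(p)$ and $|u(p)-u(p')|\le\mathrm{TV}(p,p')$.*

*(b) $\mathrm{Ent}(p)\le\ell\,v(p)+\varepsilon$.*

*(c) If $P$ is a random probability vector with mean $p$, then*
$$\mathbb E\,\mathrm{TV}(P,p)\le2\sqrt{v(p)\,\big(\mathrm{Ent}(p)-\mathbb E\,\mathrm{Ent}(P)\big)}.$$

*Proof.* Write $u=u(p)$.

(a) We have $(1-u)^2\le\sum_cp_c^2\le1-u$. Also, $|p_c-p'_c|\le\mathrm{TV}(p,p')$ for each $c$.

(b) The case $u=0$ is trivial. Otherwise, Fano's inequality and $1+\ln z\le z$ give
$$\mathrm{Ent}(p)\le u\big(1+\ln(C/u)\big)=u\ln(C/\varepsilon)+u\big(1+\ln(\varepsilon/u)\big)\le\ell u+\varepsilon .$$

(c) Let $c^*$ be a most likely label under $p$. The coordinates of $P-p$ sum to zero, so $\mathrm{TV}(P,p)\le\sum_{c\ne c^*}|P_c-p_c|$. By Cauchy–Schwarz,
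$$\big(\mathbb E\,\mathrm{TV}(P,p)\big)^2\le\mathbb E\sum_{c\ne c^*}\big(\sqrt{P_c}+\sqrt{p_c}\big)^2\cdot\mathbb E\sum_c\big(\sqrt{P_c}-\sqrt{p_c}\big)^2 .$$
The first factor is at most $4u\le4v(p)$. Squared Hellinger distance is at most Kullback–Leibler divergence, so the second is at most $\mathbb E\,\mathrm{KL}(P\|p)=\mathrm{Ent}(p)-\mathbb E\,\mathrm{Ent}(P)$. ∎

The next lemma says that, after enough flip-flop queries, the labels of any low-entropy set $S$ would barely change the posterior on $R$. The algorithm need not know $S$ or query any of it.

**Lemma 2.** *Let $s\ge0$ and $K\ge1$, and let $R,S\subseteq\mathcal X$ be determined by $\mathcal G_s$. Write $\mathbb E_s$ for expectation given $\mathcal G_s$. For both FF-S and FF-I,*
$$\frac1K\sum_{t=s}^{s+K-1}\mathbb E_s\int_R\mathrm{TV}(p_t^S,p_t)\le2\sqrt{\frac{\mathcal D(R)\,W_s}K\sum_{x\in S}\mathbb E_s\,\mathrm{Ent}(p_s(x))}.$$

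*Proof.* Let $H_t$ be the entropy of the law of $h|_S$ given $\mathcal F_t$. Let $I_t(x)$ be the mutual information between $h(x)$ and $h|_S$ under the law of $h$ given $\mathcal F_t$. Both are $\mathcal F_t$-measurable. Put
$$\gamma_t=\mathbb E[H_t-H_{t+1}\mid\mathcal G_t]\ge0.$$
Given $\mathcal F_t$, the sample $x_{t+1}$ is still independent of $h$ and has density $w_t/W_t$. Revealing the label of $x$ lowers $H_t$ by $I_t(x)$ in expectation. Therefore
$$\int w_t\,\mathbb E[I_t\mid\mathcal G_t]=W_t\gamma_t. \tag{9}$$
This also holds when $W_t=0$.

Lemma 1(c) gives $\mathbb E[\mathrm{TV}(p_t^S(x),p_t(x))\mid\mathcal F_t]\le2\sqrt{v_t(x)I_t(x)}$. By Cauchy–Schwarz, (1) and (9),
$$\mathbb E\Big[\int_R\mathrm{TV}(p_t^S,p_t)\,\Big|\,\mathcal G_t\Big]\le2\int_R\sqrt{w_t\,\mathbb E[I_t\mid\mathcal G_t]}\le2\sqrt{\mathcal D(R)\,W_t\gamma_t}.$$
By (1), $\mathbb E_sW_t\le W_s$. Telescoping and subadditivity of entropy give
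$$\sum_{t=s}^{s+K-1}\mathbb E_s\gamma_t\le\mathbb E_sH_s\le\sum_{x\in S}\mathbb E_s\,\mathrm{Ent}(p_s(x)).$$
One more application of Cauchy–Schwarz, over $t$ and the expectation $\mathbb E_s$, finishes the proof. ∎

### B.2 Proofs of Corollaries 1–3

*Proof of Corollary 1.* Identify the pool with its index set, and draw $n$ indices with replacement. Condition on these indices. The distinct ones, in uniformly random order, carry an i.i.d. sample from $P$ of some size $n'\le N$. Run the assumed learner on that sample and copy its predictions to repeated indices. By symmetry, each index is mislabeled with probability at most $\varepsilon$. Thus, for every $n$, the average of $\mathrm{opt}_n(m)$ over pools is at most $\varepsilon$. Now average the first inequality of Theorem 1 over pools. ∎

*Proof of Corollary 2.* Every prior on $\mathcal H$ has $\mathrm{opt}(m)\le\varepsilon$. Fix the least $T$ allowed by Theorem 1, and put $M=\lceil2\ln(2|\mathcal H|)/\varepsilon\rceil$. We use the standard multiplicative weights argument. For $j=1,\dots,M$, let
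$$\mu_j(h)\propto\prod_{i<j}(1+G_i(h)).$$
Here $G_i(h)\in[0,1]$ is the error of one fresh simulated run of FF-S with prior $\mu_i$ and target $h$. Each simulation takes polynomial time, because $w_t$ can be computed by enumerating $\mathcal H$. Output $\mu_I$ for a uniform $I\in\{1,\dots,M\}$.

At step $j$, the total unnormalized weight is multiplied by $1+\langle\mu_j,G_j\rangle$. Since $z/2\le\ln(1+z)\le z$ on $[0,1]$, every $h$ satisfies
$$\sum_jG_j(h)\le2\ln|\mathcal H|+2\sum_j\langle\mu_j,G_j\rangle .$$
By Theorem 1, $\mathbb E\langle\mu_j,G_j\rangle\le58\ell\varepsilon$. The expected error on target $h$ is $\frac1M\sum_j\mathbb EG_j(h)$, which is at most $\varepsilon+116\ell\varepsilon$. ∎

*Proof of Corollary 3.* It suffices to show $\mathrm{opt}(2\mathfrak s\ell)\le\varepsilon$, which follows from a known halving argument (cf. Hanneke, 2016). Call an entry of the list *undetermined* if two hypotheses consistent with the answers so far disagree on it. The learner repeats the following $\ell$ times: query $2\mathfrak s$ independent uniform draws from the undetermined entries, if any remain.

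Imagine one additional draw. Among the $2\mathfrak s+1$ draws, those left undetermined by the labels of the others form a star centered at the target. There are thus at most $\mathfrak s$ of them. By exchangeability, the additional draw remains undetermined with probability less than $1/2$. After $\ell$ repetitions, the expected undetermined fraction is at most $2^{-\ell}\le\varepsilon$. ∎

## C Proof of Theorem 2: Seeding Within a Single Batch

We keep the notation of Appendix B. Let $K=256\ell^2m$, fix $s\in\{0,K,\dots,(\ell-1)K\}$, and condition on $\mathcal G_s$. No label has been revealed, so $h$ still has law $\mu$. For $0\le j<J$, let
$$R_j=\{x:2^{-j-1}<w_s(x)\le2^{-j}\}.$$
Choose $S_j\subseteq R_j$ with $|S_j|\le m$ and $\mathrm{err}_{R_j}(S_j)\le\mathrm{her}(m)$.

Let $t\ge s$. Outside these levels, $\mathbb E_sv_t(x)\le w_s(x)\le\varepsilon$. On $R_j$, Lemma 1(a) gives
$$v_t\le2u(p_t^{S_j})+2\,\mathrm{TV}(p_t^{S_j},p_t).$$
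Extra information cannot increase the Bayes error, so $\mathbb E_s\int_{R_j}u(p_t^{S_j})\le\mathrm{her}(m)$. For $x\in S_j$, Lemma 1(b) and $\varepsilon<2^{-j}$ give
$$\mathbb E_s\,\mathrm{Ent}(p_s(x))\le\ell w_s(x)+\varepsilon\le2\ell\,2^{-j}.$$

For FF-S, $\mathbb E_sW_{s+K}=\mathbb E_sV_{s+K}\le\mathbb E_sV_t$ whenever $s\le t<s+K$. Averaging over $t$ and applying Lemma 2 to each level,
$$\mathbb E_sW_{s+K}\le\varepsilon+2\ell\,\mathrm{her}(m)+4\sqrt{\frac{2\ell mW_s}K}\sum_j\sqrt{2^{-j}\mathcal D(R_j)} .$$
Since $\sum_j2^{-j}\mathcal D(R_j)\le2W_s$, the last sum is at most $\sqrt{2\ell W_s}$. The last term is therefore at most $8\ell W_s\sqrt{m/K}=W_s/2$. Iterating $\ell$ times,
$$\mathbb EV_q\le\mathbb EW_{\ell K}\le2\varepsilon+4\ell\,\mathrm{her}(m)+2^{-\ell}\le4\ell\,\mathrm{her}(m)+3\varepsilon .\qquad∎$$

## D Proof of Theorem 3: The Cost of Selecting by LDM Alone

### D.1 Upper Bound

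Fix $g\in\mathcal H$. The set $\{x:L(g,x)\le k/N\}$ is the union of those sets $\{h'\ne g\}$ that have at most $k$ elements. In a minimal subcover, each set has a private sample, and these samples form a star. The union therefore has at most $k\mathfrak s$ elements. Hence the $i$-th sm allest value of $L(g,\cdot)$ is at least $i/(\mathfrak sN)$, and
$$\int\frac1{L(g,x)}\le A:=\mathfrak s(1+\ln N).$$
A minimal set of labeled samples that determines a hypothesis is also a star, so $|\mathcal H|\le(NC+1)^{\mathfrak s}$.

In each round, draw $q$ independent samples with probability proportional to $1/L(g,x)$ and query those not yet labeled. This is an LDM-only rule. Replace $g$ by the consistent hypothesis $g'$ closest to $g$.

Let $r=\rho(g,h)$. If $r=0$, then $g'=h$. Otherwise, both $g'$ and $h$ lie within distance $r$ of $g$. Any two such hypotheses differ only where $L(g,x)\le r$, and there the sampling density is at least $1/(Ar)$. A union bound gives
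$$\mathbb P[\rho(g',h)>z]\le|\mathcal H|\exp\big(-qz/(Ar)\big),$$
and so $\mathbb E\rho(g',h)\le Ar(1+\ln|\mathcal H|)/q$. Taking $q=\lceil2A(1+\ln|\mathcal H|)\rceil$ halves the expected error in each round, so $J$ rounds suffice. ∎

### D.2 Lower Bound

**The class.** Let $\mathbb F$ be the field with $k=2^a$ elements, where $a\ge2$, and let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the trace. Put $d=a(k/2+1)$ and $w=k^2/4$. The pool consists of
$$\mathcal X_0=\mathbb F\times(\mathbb F\setminus\{0\})$$
together with $d$ further blocks of $w$ samples each. Thus $|\mathcal X_0|\le4w$ and $dw\le N\le(d+4)w$.

A hypothesis assigns an arbitrary constant label to each block. On $\mathcal X_0$, it assigns $\mathrm{Tr}(b\,f(z))$ to $(z,b)$, where $f$ is a polynomial over $\mathbb F$ of degree at most $k/2$.

Each $z$ with $f(z)\ne0$ contributes exactly $k/2$ ones. A nonzero $f$ has at least $k/2$ such $z$, so every nonzero hypothesis has at least $w$ ones. In particular, $\mathcal H$ is an $\mathbb F_2$-vector space of dimension $2d$.

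The star number is $\mathfrak s=2d$. Indeed, the differences $h_i-h_0$ in a star are linearly independent, and any $2d$ linearly independent coordinates form a star. Since $k\le d$, we have $N\le\mathfrak s^3$.

**The LDM is constant.** Every sample lies in the support of a hypothesis with exactly $w$ ones. This is clear for the blocks. For $(z,b)$, take $f$ with $k/2$ distinct roots other than $z$, scaled so that $\mathrm{Tr}(bf(z))=1$. By linearity, $L(g,x)=w/N$ for all $g$ and $x$.

An LDM-only rule therefore samples uniformly without replacement. Under the uniform prior, $v_0\equiv1/2$, so one batch of FF-I samples uniformly with replacement.

**Uniform sampling fails.** Extra labels can only help, so give the rule exactly $t=\lfloor\mathfrak s^2/32\rfloor\le d^2/8$ selections. These are independent of $h$. The expected number that fall in $\mathcal X_0$ is at most $4t/d\le d/2$. With probability at least $1/2$, fewer than $d$ do.

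On this event, some nonzero hypothesis supported on $\mathcal X_0$ vanishes on every query. The posterior is invariant under adding this hypothesis, so at least $w$ labels remain fair coins. Any predictor therefore has expected error at least
$$\frac12\cdot\frac w{2N}\ge\frac1{4(d+4)}=\frac1{2\mathfrak s+16}.$$

**Seeding succeeds.** View each sample as a linear functional on $\mathcal H$. For FF-S, $w_t(x)=0$ if $x$ lies in the span of $x_1,\dots,x_t$, and $w_t(x)=1/2$ otherwise. The first $\mathfrak s$ selections are thus linearly independent, and their labels determine $h$. ∎
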